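\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Rr}{Rr}
\DeclareMathOperator{\Emap}{Emap}
\DeclareMathOperator{\Lmap}{Lmap}
\def\M{{\cal M}}
\def\cL{{\cal L}}
\def\cA{{\cal A}}
\def\cQ{{\cal Q}}
\def\pdH{{\cal H}^+(p)}

\begin{document}

\title{Fr\'echet Means in a Gaussian Graphical Model Are Always Unique if and only if the Graph Is a Block Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intrinsic analysis of covariance estimators rests on the nonpositive curvature of the manifold of positive definite matrices. We determine when this foundation is available in a zero-mean undirected Gaussian graphical model, real or complex, with its own Fisher metric. Nonpositive curvature, uniqueness of all shortest geodesics, uniqueness of all sample Fr\'echet means, and the intrinsic Rao--Blackwell inequality each hold if and only if the graph is a block graph. We then compare two ways of combining $N\geq2$ independent, identically distributed Wishart matrices of full rank: fitting the model to their sample mean, and taking the Fr\'echet mean of the separate fits. On a block graph, some function of the sample mean has strictly smaller Riemannian risk than the Fr\'echet mean. For complex data and any graph, we find the leading term of the difference between the two risks as the degrees of freedom grow. On decomposable graphs this term favours the sample mean whenever $N\geq3$. For $N=2$ it favours the Fr\'echet mean on every star with at least 31 leaves.
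\end{abstract}

\section{Introduction}
In this paper we identify the Gaussian graphical models in which covariance estimates can always be averaged intrinsically without ambiguity, and we compare this average with the ordinary one.

Zhuang and Walden \cite{ZW1,ZW2} compared the sample mean and the sample Fr\'echet mean of complex Wishart matrices. In \cite{ZW2} they used the intrinsic criteria of \cite{OC,Smith}, and found that the sample mean has the smaller bias and the smaller asymptotic risk. Their purpose was to estimate graphical models for groups of individuals, where a missing edge is a zero of the inverse spectral matrix \cite{Dahlhaus}. Their analysis, however, treats an unconstrained covariance matrix, which corresponds to the complete graph. It uses nonpositive curvature twice: to make the Fr\'echet mean unique, and to define the logarithmic map, and hence the bias. Intrinsic criteria are determined by the model, so once a graph is imposed both points have to be settled again.

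Few results of this kind are available. The Dirichlet family has negative curvature \cite{LPP}. The multivariate normal family with unknown mean has some positive curvature \cite{Skovgaard}; bounds are given in \cite{CP}, where it is noted that uniqueness of geodesics and means therefore does not follow from curvature. Nor does positive curvature by itself rule out uniqueness, and Nielsen \cite[Sec.~2.2]{Nielsen} reported knowing no commonly used model whose Fisher--Rao geodesics are not unique.

Our main contribution, Theorem~\ref{th:main}, settles the question for every undirected graph. For block graphs, which include trees and complete graphs, the curvature is nonpositive. For every other graph there are two matrices with more than one Fr\'echet mean, and Rao--Blackwellization can increase the Riemannian risk. Theorems~\ref{th:finite}--\ref{th:three} then compare the two averages. For complex data, large degrees of freedom and decomposable graphs, the preference found in \cite{ZW2} persists with three or more individuals, but it can be reversed with two.

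Several of our tools have precedents. The gluing in Section~\ref{sec:block} is the construction used for products of negatively curved spaces by Foertsch and Schroeder \cite{FS}. The geodesic equations in Section~\ref{sec:fold} are of Toda type, as are those of the normal family \cite{Kobayashi}. Rao--Blackwellization under curvature assumptions is due to Oller and Corcuera \cite{OC}. Liu and Ihler \cite{LI} made second-order comparisons of other ways of combining maximum likelihood estimates.

\section{Preliminaries}
\subsection{Graphical Models}
Let $\pdH$ be the set of $p\times p$ positive definite Hermitian matrices. Entries may be real or complex, unless one case is specified. For a real linear space $\cL$ of Hermitian matrices, $\cL^+$ denotes its positive definite part. Given a graph $G$ on $\{1,\ldots,p\}$, let $\cL_G$ consist of the Hermitian matrices whose off-diagonal entries vanish outside the edges of $G$. The graphical model is
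\[
\M_G=\{\Sigma:\Sigma^{-1}\in\cL_G^+\}.
\]
For $S\in\pdH$ the maximum likelihood fit $F(S)$ is the unique element of $\M_G$ that agrees with $S$ on the diagonal and on the edges \cite{Dempster,AHSE}. It depends smoothly on $S$. For $\Sigma\in\M_G$,
\begin{equation}\label{eq:fit}
\tr(\Sigma^{-1}F(S))=\tr(\Sigma^{-1}S),\qquad \det F(S)\geq\det S.
\end{equation}
The inequality follows from the identity with $\Sigma=F(S)$ and the arithmetic--geometric mean inequality.

\subsection{Block Graphs}
A graph is \emph{decomposable} if it has no induced cycle of length four or more. It is a \emph{block graph} if each of its maximal 2-connected subgraphs is complete. We do not require it to be connected. Block graphs are exactly the decomposable graphs with no induced \emph{diamond}, that is, no induced four-cycle with one chord \cite{BM}.

\subsection{Riemannian Manifold}
We give $\pdH$ the metric $g=\tr\{(\Sigma^{-1}d\Sigma)^2\}$. Congruences, inversion and complex conjugation are isometries. The restriction of $g$ to $\M_G$ is the Fisher metric of the model (twice that metric in the real case), and $d_G$ denotes the resulting distance within $\M_G$. Since $\M_G$ is isometric to $\cL_G^+$, which is convex and relatively closed in $\pdH$, it is complete and simply connected. It is generally not totally geodesic in $\pdH$, so it need not inherit nonpositive curvature.

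If the variables are split into two groups, we can write
\[
\Sigma=L\begin{pmatrix}\Omega_1&0\\0&\Omega_2\end{pmatrix}L^H,\quad
L=\begin{pmatrix}I&0\\B&I\end{pmatrix},\quad
L^{-1}d\Sigma\,L^{-H}=\begin{pmatrix}d\Omega_1&\Omega_1dB^H\\dB\,\Omega_1&d\Omega_2\end{pmatrix}.
\]
The second block row of $\Sigma^{-1}$ is then $(-\Omega_2^{-1}B,\ \Omega_2^{-1})$, and
\begin{equation}\label{eq:split}
g=\tr\{(\Omega_1^{-1}d\Omega_1)^2\}+\tr\{(\Omega_2^{-1}d\Omega_2)^2\}
+2\tr(\Omega_2^{-1}dB\,\Omega_1\,dB^H).
\end{equation}

\subsection{Fr\'echet Mean and Mappings}
A Fr\'echet mean of a random point $Y\in\M_G$ is a minimizer of $E\{d_G^2(\cdot,Y)\}$. A sample Fr\'echet mean is a Fr\'echet mean of an empirical distribution. We write $\Emap_P$ for the exponential map at $P$. When a unique shortest geodesic runs from $P$ to $P'$ in unit time, $\Lmap_P(P')$ is its initial velocity.

On a complete, simply connected manifold of nonpositive curvature, $\Emap_P$ is a diffeomorphism, by the Cartan--Hadamard theorem. Moreover \cite{Sturm}, every square-integrable $Y$ has a unique Fr\'echet mean $\mu$, and
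\begin{equation}\label{eq:sturm}
E\{d^2(P,Y)\}\geq d^2(P,\mu)+E\{d^2(\mu,Y)\}\quad\text{for all }P.
\end{equation}
The other standard facts of Riemannian geometry used below are in \cite{Petersen}.

\section{The Estimators and Intrinsic Risk}
Throughout, $N\geq2$, $K\geq p$ and $\Sigma\in\M_G$. We observe $S_j=K^{-1}\sum_{k=1}^Kx_{jk}x_{jk}^H$ for $j=1,\ldots,N$. The $x_{jk}$ are independent zero-mean Gaussian vectors, real or proper complex, with covariance $\Sigma$. Thus the $KS_j$ are Wishart matrices, and their sample mean $\bar S=N^{-1}\sum_jS_j$ is sufficient.

\begin{definition}
The \emph{fitted sample mean} is $\hat\Sigma=F(\bar S)$. The \emph{Fr\'echet estimator} $\hat P$ is a sample Fr\'echet mean of $F(S_1),\ldots,F(S_N)$ in $\M_G$, chosen measurably if there are several.
\end{definition}

For the complete graph these are the two estimators of \cite{ZW2}.

\begin{definition}
The \emph{Riemannian risk} of an estimator $\delta$ with values in $\M_G$ is $\Rr(\delta)=E\{d_G^2(\Sigma,\delta)\}$.
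\end{definition}

\begin{definition}
A \emph{Rao--Blackwellization} $\delta^*$ of $\delta$ is a Fr\'echet mean of the conditional distribution of $\delta$ given $\bar S$.
\end{definition}

\section{Geometry of the Models}
\begin{theorem}\label{th:main}
For any graph $G$, in both the real and the complex case, the following are equivalent.
\begin{itemize}
\item[(a)] $G$ is a block graph.
\item[(b)] $\M_G$ has nonpositive sectional curvature.
\item[(c)] Any two points of $\M_G$ are joined by exactly one shortest geodesic.
\item[(d)] Every finite sample in $\M_G$ has exactly one Fr\'echet mean.
\item[(e)] $\Rr(\delta^*)\leq\Rr(\delta)$ at every $\Sigma$, for every estimator $\delta$ of finite risk and every Rao--Blackwellization $\delta^*$.
\end{itemize}
In (e), any fixed $N\geq2$ and $K\geq p$ may be used. If $G$ is not a block graph, then (d) fails for a sample of size two, and no choice of Fr\'echet mean depends continuously on such samples.
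\end{theorem}

The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(a) are the substantial ones. We prepare them in three lemmas and complete the proof in Section~\ref{sec:finish}.

\subsection{Curvature for Block Graphs}\label{sec:block}
\begin{lemma}\label{le:glue}
Let $G$ be the union of graphs $G_1$ and $G_2$ with exactly one common vertex $v$. If $\M_{G_1}$ and $\M_{G_2}$ have nonpositive curvature, then so does $\M_G$.
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:split} with $\{v\}$ as the first group, and put $\Omega_1=e^t$. The zero constraints involve only the second block row of $\Sigma^{-1}$, and hence only $(B,\Omega_2)$. Therefore $\M_G=\mathbb R\times{\cal N}$, with metric $dt^2+h_t$, where
\[
h_t=\tr\{(\Omega_2^{-1}d\Omega_2)^2\}+2e^t\,dB^H\Omega_2^{-1}dB .
\]
The form $\sigma=\frac12\partial_th_t$ is positive semidefinite. In the same way $\M_{G_i}=\mathbb R\times{\cal N}_i$, with forms $h_t^i$ and $\sigma_i\geq0$. Since $v$ separates the two graphs, $\Omega_2$ is block diagonal. It follows that ${\cal N}={\cal N}_1\times{\cal N}_2$, $h_t=h_t^1\oplus h_t^2$ and $\sigma=\sigma_1\oplus\sigma_2$.

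Every tangent plane is spanned by vectors $X+a\partial_t$ and $Y$, with $X,Y$ tangent to ${\cal N}$. Let $\kappa(X,Y)=\langle R(X,Y)Y,X\rangle$ be the unnormalized sectional curvature. The Gauss, Codazzi and Riccati equations give
\begin{align*}
\kappa(X+a\partial_t,Y)={}&\kappa^{h_t}(X,Y)-\{\sigma(X,X)\sigma(Y,Y)-\sigma(X,Y)^2\}\\
&+2a\{(\nabla_Y\sigma)(X,Y)-(\nabla_X\sigma)(Y,Y)\}
+a^2\{|\sigma(Y,\cdot)|^2-(\partial_t\sigma)(Y,Y)\},
\end{align*}
where $\nabla$ and the norm are those of $h_t$. The same formula holds for the curvature $\kappa_i$ of $\M_{G_i}$. Each slice is a Riemannian product, so every term except the first pair of braces is a sum over the two factors. Writing $X=X_1+X_2$ and $Y=Y_1+Y_2$, we obtain
\begin{align*}
\kappa(X+a\partial_t,Y)={}&\kappa_1(X_1+a\partial_t,Y_1)+\kappa_2(X_2+a\partial_t,Y_2)\\
&-\{\sigma_1(X_1,X_1)\sigma_2(Y_2,Y_2)+\sigma_1(Y_1,Y_1)\sigma_2(X_2,X_2)
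-2\sigma_1(X_1,Y_1)\sigma_2(X_2,Y_2)\}.
\end{align*}
The expression in braces is nonnegative, by the Cauchy--Schwarz inequality for each $\sigma_i$ and the arithmetic--geometric mean inequality. Hence $\kappa\leq0$.
\end{IEEEproof}

\subsection{A Geodesic That Is Not Shortest}\label{sec:fold}
We say that a manifold \emph{has a shortcut} if some geodesic segment is longer than another curve with the same end points. The fixed set of a group of isometries is totally geodesic. So if such a fixed set has a shortcut, the whole manifold has one.

Let $\cA_m$ be the space of real symmetric matrices
\begin{equation}\label{eq:arrow}
\begin{pmatrix}A&C\\C^T&\lambda I_m\end{pmatrix},
\end{equation}
where $A$ is $2\times2$, $C$ is $2\times m$ and $\lambda\in\mathbb R$. Let $\cQ_m$ be the subspace in which all columns of $C$ are equal. It is the fixed set of the permutations of the last $m$ variables.

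\begin{lemma}\label{le:short}
For $m\geq2$, the manifolds $\cQ_m^+$ and $\cA_m^+$ have shortcuts.
\end{lemma}
\begin{IEEEproof}
It suffices to treat $\cQ_m^+$. We have $\Sigma^{-1}\in\cQ_m^+$ exactly when $\Omega_2=e^{t_3}I_m$ and all rows of $B$ equal some vector $(c,b)/\sqrt m$. Write
\[
\Omega_1=\begin{pmatrix}1&0\\a&1\end{pmatrix}\diag(e^{t_1},e^{t_2})\begin{pmatrix}1&a\\0&1\end{pmatrix},
\qquad u_1=t_2-t_1,\qquad u_2=t_3-t_2 .
\]
Two applications of \eqref{eq:split} identify $\cQ_m^+$ with $\mathbb R^6$ under the metric
\begin{equation}\label{eq:six}
dt_1^2+dt_2^2+m\,dt_3^2+2e^{-u_1}da^2+2e^{-u_2}db^2+2e^{-u_1-u_2}(dc+a\,db)^2 .
\end{equation}

\emph{The geodesic.} Along a curve with $\dot c+a\dot b=0$, the last term contributes nothing to the Euler--Lagrange equations. Such a curve is therefore a geodesic if $e^{-u_1}\dot a$ and $e^{-u_2}\dot b$ are constant and
\[
\ddot t_1=e^{-u_1}\dot a^2,\qquad
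\ddot t_2=e^{-u_2}\dot b^2-e^{-u_1}\dot a^2,\qquad
m\ddot t_3=-e^{-u_2}\dot b^2 .
\]
Put $\alpha=(4m+2)/(m+2)$ and $\beta=6m/(m+2)$, and define $\gamma(s)$ by
\[
(t_1,t_2,t_3)=(\alpha,\ \beta-\alpha,\ -\beta/m)\log\cosh s,\quad
a=\sqrt\alpha\tanh s,\quad b=\sqrt\beta\tanh s,\quad c=-\tfrac12ab .
\]
Since $\beta-2\alpha=\alpha-\beta-\beta/m=-2$, we have $e^{u_1}=e^{u_2}=\sech^2s$. All the conditions hold, so $\gamma$ is a geodesic.

\emph{The variation.} Let $\phi$ be smooth, even and compactly supported, with $\int\phi\sech^2s\,ds=0$. Set
\[
\xi=(-m,\,2m,\,-1),\qquad w_1=\xi_2-\xi_1=3m,\qquad w_2=\xi_3-\xi_2=-(2m+1).
\]
Define $\Phi$ and $\Psi$, both vanishing near $-\infty$, by
\[
\dot\Phi=\phi\sech^2s,\qquad
\dot\Psi=-\sqrt{\alpha\beta}\,(w_1\Phi\sech^2s+w_2\dot\Phi\tanh s).
\]
Then $\Phi$ is odd and compactly supported. The same is true of $\dot\Psi$, so $\Psi$ is compactly supported too. Perturb $\gamma$ by
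\[
t\mapsto t+\epsilon\phi\,\xi,\quad a\mapsto a+\epsilon w_1\sqrt\alpha\,\Phi,\quad
b\mapsto b+\epsilon w_2\sqrt\beta\,\Phi,\quad c\mapsto c+\epsilon\Psi .
\]
On a long enough interval the end points stay fixed.

By the choice of $\Psi$, the perturbed curve has $\dot c+a\dot b=O(\epsilon^2)$. The last term of \eqref{eq:six} thus adds only $O(\epsilon^4)$ to the energy $\int|\dot\gamma|^2ds$. The two preceding terms equal $2\alpha\sech^2s$ and $2\beta\sech^2s$ on $\gamma$. The perturbation multiplies them by
\[
e^{-z}(1+z)^2=1+z-z^2/2+O(z^3),
\]
with $z=\epsilon w_1\phi$ and $z=\epsilon w_2\phi$ respectively. The first-order change of energy vanishes because $\gamma$ is a geodesic. Also
\[
\xi_1^2+\xi_2^2+m\xi_3^2=m(5m+1),\qquad
\alpha w_1^2+\beta w_2^2=m(5m+1)\,\frac{6(2m+1)}{m+2}.
\]
The coefficient of $\epsilon^2$ in the energy is therefore
\begin{equation}\label{eq:second}
m(5m+1)\left\{\int\dot\phi^2ds-\frac{6(2m+1)}{m+2}\int\phi^2\sech^2s\,ds\right\}.
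\end{equation}

\emph{The test function.} For $\phi_0=3\tanh^2s-1$, the substitution $x=\tanh s$ gives
\[
\int\phi_0\sech^2s\,ds=0,\qquad\int\dot\phi_0^2\,ds=\frac{48}5,\qquad
\int\phi_0^2\sech^2s\,ds=\frac85 .
\]
At $\phi_0$ the braces in \eqref{eq:second} equal $-48(m-1)/\{5(m+2)\}$, which is negative.

To obtain compact support, let $\chi\geq0$ be an even smooth cutoff equal to one near zero. Put $\phi_R=\chi(s/R)(\phi_0-c_R)$, where $c_R$ is chosen to make $\int\phi_R\sech^2s\,ds=0$. As $R\to\infty$, both $c_R$ and the $L^2$ norm of the derivative of $\chi(s/R)$ tend to zero. Since $\phi_0$ is bounded, both integrals in \eqref{eq:second} tend to their values at $\phi_0$.

For large $R$ and small $\epsilon$, the perturbed curve thus has less energy than $\gamma$. As $\gamma$ has constant speed, the Cauchy--Schwarz inequality shows that the perturbed curve is also shorter.
\end{IEEEproof}

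\begin{remark}
For $m=1$, \eqref{eq:second} vanishes at $\phi_0$. This borderline case is the real model of a triangle, which has nonpositive curvature.\hfill$\square$
\end{remark}

\subsection{All Other Graphs}
\begin{lemma}\label{le:other}
If $G$ is not a block graph, then $\M_G$ has a shortcut.
\end{lemma}
\begin{IEEEproof}
We work in $\cL_G^+$. The real model is the fixed set of conjugation in the complex model, so we may take the entries to be real. Let $H$ be an induced subgraph, and consider the sign changes of the individual variables outside $H$. Their fixed set is the Riemannian product of $\cL_H^+$ and a Euclidean space. It therefore suffices to treat the diamond and the cycles of length at least four.

\emph{The diamond.} The fixed set of the exchange of the two nonadjacent vertices is $\cQ_2^+$. Lemma~\ref{le:short} applies.

\emph{Cycles.} Let $G$ be the cycle $1,2,\ldots,n$, with $n=m+2\geq4$. We show that $\cA_m^+$ is a limit of isometric copies of $\cL_G^+$.

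Let $\Theta_0\in\cL_G$ have diagonal entries $2\cos(\pi/n)$, entry $+1$ on the edge $\{1,n\}$, and entry $-1$ on the other edges. Its eigenvectors are $(\zeta^j)_{j=1}^n$ with $\zeta^n=-1$, and the corresponding eigenvalues are $2\cos(\pi/n)-2\,{\rm Re}\,\zeta$. Hence $\Theta_0$ is positive semidefinite of rank $m$. Its kernel is spanned by the columns of the $n\times2$ matrix $Z$ with rows $z_j=(\cos(j\pi/n),\sin(j\pi/n))$. Any two of these rows are linearly independent.

Suppose that $\Theta\in\cL_G$ and $\Theta Z=0$. Subtract a multiple of $\Theta_0$ to make $\Theta_{12}=0$. Row 2 then reads $\Theta_{22}z_2+\Theta_{23}z_3=0$, so $\Theta_{22}=\Theta_{23}=0$. Continuing round the cycle gives $\Theta=0$. Thus only the multiples of $\Theta_0$ annihilate $Z$.

Choose an invertible $W$ with first two columns $Z$ and with $W^T\Theta_0W=\diag(0,0,I_m)$. Map $\Theta\in\cL_G$ to the first two rows $(A,C)$ of $W^T\Theta W$. This linear map has kernel $\mathbb R\Theta_0$. Its domain has dimension $2n$ and its target has dimension $3+2m=2n-1$, so it is onto. Consequently there is a linear map $J$ such that
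\[
W^T\cL_GW=\left\{\begin{pmatrix}A&C\\C^T&\lambda I_m+J(A,C)\end{pmatrix}\right\},
\]
with $A$, $C$ and $\lambda$ free. A further congruence by $\diag(\epsilon^{-1}I_2,I_m)$ replaces $J(A,C)$ by $J(\epsilon^2A,\epsilon C)$.

In the coordinates $(A,C,\lambda)$, each $\epsilon>0$ thus gives an isometric copy of $\cL_G^+$, with metric $g_\epsilon$ say. By \eqref{eq:arrow}, as $\epsilon\to0$ these metrics converge with all derivatives to the metric of $\cA_m^+$ on its compact subsets.

Take a geodesic segment $\gamma$ in $\cA_m^+$ and a strictly shorter curve with the same ends. The $g_\epsilon$-geodesic with the same initial data converges to $\gamma$ in $C^1$. Extending the shorter curve to its end point costs length $o(1)$. Hence $g_\epsilon$ has a shortcut for small $\epsilon$.
\end{IEEEproof}

\subsection{Completion of the Proof}\label{sec:finish}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
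(a)$\Rightarrow$(b). The model of a disconnected graph is the Riemannian product of the models of its components. The model of a complete graph is $\pdH$, which has nonpositive curvature. Any other connected block graph is the union of two smaller block graphs with one common vertex. Apply Lemma~\ref{le:glue} and induction.

(b)$\Rightarrow$(c), (d), (e). These follow from the Cartan--Hadamard theorem and \eqref{eq:sturm}. For (e), apply \eqref{eq:sturm} conditionally on $\bar S$, with $P=\Sigma$, to get
\begin{equation}\label{eq:RB}
\Rr(\delta)\geq\Rr(\delta^*)+E\{d_G^2(\delta,\delta^*)\}.
\end{equation}

(c)$\Rightarrow$(a). Fix $P$, and let $D$ be the closed set of tangent vectors $v$ with $d_G(P,\Emap_Pv)=|v|$. Under (c), $\Emap_P:D\to\M_G$ is a continuous proper bijection, so its inverse is continuous. By invariance of domain $D$ is open, and hence it is the whole tangent space. Thus every geodesic is shortest, and Lemma~\ref{le:other} gives (a).

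It remains to show that (d) and (e) fail when (c) does. Let two distinct shortest geodesics of length $\ell$ run from $P_0$ to $P_1$.

Distinct shortest geodesics cannot meet at an interior point, so their midpoints differ. Both midpoints are Fr\'echet means of $\{P_0,P_1\}$, so (d) fails. If $P_1$ is moved slightly back along either geodesic, the mean becomes unique and lies near the corresponding midpoint. This rules out a continuous choice.

Let $v\ne v'$ be the unit velocities of the two geodesics at $P_1$. Put $w=v-v'$ and $P_\pm=\Emap_{P_1}(\pm sw)$. The first variation formula gives
\[
d_G^2(P_0,P_+)\leq\ell^2+2\ell s\langle v',w\rangle+O(s^2),\qquad
d_G^2(P_0,P_-)\leq\ell^2-2\ell s\langle v,w\rangle+O(s^2).
\]
For small $s>0$ the average of the left sides is less than $\ell^2$, and $P_1$ is the unique midpoint of $P_+$ and $P_-$. Let $\delta=P_+$ if $\tr S_1>\tr S_2$, and $\delta=P_-$ otherwise. By exchangeability each value has conditional probability $1/2$ given $\bar S$. So $\delta^*=P_1$, and at $\Sigma=P_0$ we have $\Rr(\delta)<\ell^2=\Rr(\delta^*)$. Thus (e) fails.
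\end{IEEEproof}

\begin{remark}
The failure of (d) concerns particular samples; we do not claim that ties have positive probability. The equivalence of (a)--(d) also holds for models defined by zeros of $\Sigma$ itself, since these are the manifolds $\cL_G^+$.\hfill$\square$
\end{remark}

\section{Intrinsic Risk of the Estimators}
\subsection{Fixed Degrees of Freedom}
\begin{lemma}\label{le:mom}
For any graph, each moment of $d_G(\Sigma,\hat\Sigma)$ and of $d_G(\Sigma,\hat P)$ is bounded uniformly in $N$ and $K\geq p$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1}F(S)$. The straight segment from $F(S)^{-1}$ to $\Sigma^{-1}$ lies in $\cL_G^+$, and its length is at most
\[
\sum_i\int_0^1\frac{|\lambda_i-1|}{1+s(\lambda_i-1)}\,ds=\sum_i|\log\lambda_i| .
\]
Since $|\log\lambda|\leq\lambda-\log\lambda$, \eqref{eq:fit} gives
\[
d_G(\Sigma,F(S))\leq\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S).
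\]
For $S=S_j$ or $S=\bar S$, the Bartlett decomposition shows that the right side has uniformly bounded moments. Finally, the triangle inequality and the minimizing property of $\hat P$ give $d_G^2(\Sigma,\hat P)\leq(4/N)\sum_jd_G^2(\Sigma,F(S_j))$.
\end{IEEEproof}

\begin{theorem}\label{th:finite}
Let $K\geq p$ be fixed, with real or complex data.
\begin{itemize}
\item[(i)] For any graph, $\Rr(\hat\Sigma)\to0$ as $N\to\infty$, while $\Rr(\hat P)$ is bounded away from zero.
\item[(ii)] For a block graph, the Rao--Blackwellization $\hat P^*$, which depends only on $\bar S$, satisfies $\Rr(\hat P^*)<\Rr(\hat P)$ for every $N\geq2$ and every $\Sigma\in\M_G$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The cone $\M_G$ is the Riemannian product of its unit-determinant part and a line with coordinate $p^{-1/2}\log\det$. Therefore
\begin{equation}\label{eq:det}
\log\det\hat P=\frac1N\sum_j\log\det F(S_j),\qquad
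\Rr(\hat P)\geq\frac1p\left[E\{\log\det(\Sigma^{-1}F(S_1))\}\right]^2 .
\end{equation}

(i) By \eqref{eq:fit}, $\log\det(\Sigma^{-1}F(S_1))\leq p\log\{\tr(\Sigma^{-1}S_1)/p\}$. The right side has negative expectation by Jensen's inequality. So the bound in \eqref{eq:det} is positive, and it does not depend on $N$. The law of large numbers and Lemma~\ref{le:mom} give $\Rr(\hat\Sigma)\to0$.

(ii) Given $\bar S$, the matrices $S_1,\ldots,S_{N-1}$ have a positive density on the region where all $N$ matrices are positive definite. By \eqref{eq:det} and Hadamard's determinant inequality, the continuous function $\log\det\hat P$ tends to $-\infty$ there as $S_1\to0$. So $\hat P$ is not conditionally constant, and the last term of \eqref{eq:RB} is positive.
\end{IEEEproof}

\subsection{Large Degrees of Freedom}
From now on the data are complex. Let $E_1,\ldots,E_r$ be a basis of $\cL=\Sigma^{1/2}\cL_G\Sigma^{1/2}$ that is orthonormal for the inner product $\tr(AB)$. Let $\Pi$ be the orthogonal projection onto $\cL$, and define
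\[
V=\sum_aE_a^2,\qquad T_{abc}=2\,{\rm Re}\tr(E_aE_bE_c),\qquad
\omega=\sum_{a,b}\tr(E_aE_bE_aE_b).
\]
Norms of matrices and tensors are Frobenius norms.

\begin{theorem}\label{th:expand}
For complex data, any graph, and fixed $\Sigma\in\M_G$ and $N\geq2$, as $K\to\infty$,
\[
\Rr(\hat P)-\Rr(\hat\Sigma)=\frac{N-1}{N^2K^2}\,\Delta_N+o(K^{-2}),
\]
where
\begin{equation}\label{eq:Delta}
\Delta_N=\frac{N+5}4\|\Pi V\|^2-2\|V\|^2+\frac58\|T\|^2-\omega .
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Coordinates.} Transform the observations by $\Sigma^{-1/2}$. The model then has inverse covariances $I-\sum_a\theta_aE_a$, and the true parameter is $\theta=0$. It is an exponential family with cumulant function $\psi(\theta)=-\log\det(I-\sum_a\theta_aE_a)$ and metric $\psi''$. Expanding the logarithm gives, at zero,
\[
\psi_{ab}=\delta_{ab},\qquad\psi_{abc}=T_{abc},\qquad
k_4:=\sum_{a,b}\psi_{aabb}=4\|V\|^2+2\omega .
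\]
For an $r\times r$ matrix $M$, let $T[M]$ be the vector with entries $\sum_{a,b}T_{abc}M_{ab}$. The vector $\tau=T[I]$ has entries $2\tr(VE_c)$, so $|\tau|^2=4\|\Pi V\|^2$.

We use the mean coordinates $\eta=\psi'(\theta)-\psi'(0)$. The coordinate $\eta_j$ of $F(S_j)$ is an average of $K$ independent centred vectors with covariance $I$ and third cumulants $T$. The coordinate of $\hat\Sigma$ is $\bar\eta=N^{-1}\sum_j\eta_j$. In these coordinates the metric is $(g_{ab})=(\psi'')^{-1}$, and the Christoffel symbols are $\Gamma_{ab}^c=-\frac12\sum_{i,j}\psi_{ijc}\,g_{ia}g_{jb}$. At zero we have $\partial_cg_{ab}=-T_{abc}$, and hence
\begin{equation}\label{eq:Gamma}
\Gamma^c_{ab}=-\tfrac12T_{abc},\qquad
\sum_{a,c}\partial_c\Gamma^c_{aa}=\|T\|^2-\tfrac12k_4 .
\end{equation}

\emph{Expansion of the loss.} Let $\varepsilon=\max_j|\eta_j|$. The probability that $\varepsilon$ exceeds a fixed positive number is exponentially small in $K$, so by Lemma~\ref{le:mom} that event is negligible. When $\varepsilon$ is small, the last inequality in the proof of Lemma~\ref{le:mom} confines $\hat P$ to a small convex ball. There it is the unique solution of $\sum_j\Lmap_{\hat P}F(S_j)=0$ \cite{Karcher}, and it is smooth in the data by the implicit function theorem.

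Put $\rho_j=\eta_j-\bar\eta$ and $M=N^{-1}\sum_j\rho_j\rho_j^T$. In normal coordinates at $\hat\Sigma$, the point $F(S_j)$ is $\rho_j+\frac12\Gamma_{\bar\eta}(\rho_j,\rho_j)+O(|\rho_j|^3)$. In the same coordinates the Fr\'echet mean equals the ordinary mean up to third-order terms. Since $\sum_j\rho_j=0$, the vector $v=\Lmap_{\hat\Sigma}\hat P$ satisfies
\[
v^c=\tfrac12\sum_{a,b}\Gamma^c_{ab}(\bar\eta)M_{ab}+v_3^c(\rho)+O(\varepsilon^4),
\]
where $v_3$ is a cubic form in the $\rho_j$ with constant coefficients.

By \eqref{eq:Gamma}, the loss $f=d_G^2(\Sigma,\cdot)$ has the expansion $f(\eta)=|\eta|^2-\frac12\langle T[\eta\eta^T],\eta\rangle+O(|\eta|^4)$. Taylor's theorem along the geodesic from $\hat\Sigma$ to $\hat P$ gives $f(\hat P)-f(\hat\Sigma)=df_{\bar\eta}(v)+|v|^2+O(\varepsilon^5)$. Substituting,
\begin{align}
f(\hat P)-f(\hat\Sigma)={}&-\tfrac12\langle T[M],\bar\eta\rangle
+\sum_{a,b,c,e}\partial_e\Gamma^c_{ab}(0)M_{ab}\bar\eta_c\bar\eta_e
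+\tfrac38\langle T[\bar\eta\bar\eta^T],T[M]\rangle\nonumber\\
&+\tfrac1{16}|T[M]|^2+2\langle\bar\eta,v_3(\rho)\rangle+O(\varepsilon^5).\label{eq:loss}
\end{align}

\emph{Expectations.} We have $E\{\varepsilon^5\}=O(K^{-5/2})$. Let $\nu=(N-1)/(NK)^2$. The third moments are exactly
\[
E\{M_{ab}\bar\eta_c\}=\left(\frac1{NK^2}-\frac1{N^2K^2}\right)T_{abc}=\nu T_{abc}.
\]
Up to $O(K^{-3})$, the fourth moments are those of Gaussian $\eta_j$, for which $\bar\eta$ is independent of the $\rho_j$. To that accuracy $E\{\langle\bar\eta,v_3(\rho)\rangle\}=0$, and
\[
E\{M_{ab}\bar\eta_c\bar\eta_e\}=\nu\,\delta_{ab}\delta_{ce},\qquad
E\{M_{ab}M_{ce}\}=\nu\{(N-1)\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}\}.
\]
With \eqref{eq:Gamma}, the expectation of \eqref{eq:loss} is $o(K^{-2})$ plus $\nu$ times
\[
-\tfrac12\|T\|^2+\left(\|T\|^2-\tfrac12k_4\right)+\tfrac38|\tau|^2
+\tfrac1{16}\left\{(N-1)|\tau|^2+2\|T\|^2\right\}.
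\]
Inserting the values of $k_4$ and $|\tau|^2$ gives \eqref{eq:Delta}.
\end{IEEEproof}

\section{Comparisons}
\subsection{Decomposable Graphs}
\begin{theorem}\label{th:three}
Let the data be complex, let $G$ be decomposable, and fix $\Sigma\in\M_G$.
\begin{itemize}
\item[(i)] For each $N\geq3$ we have $\Delta_N\geq3p/2$. Hence $\Rr(\hat\Sigma)<\Rr(\hat P)$ for all sufficiently large $K$.
\item[(ii)] For a star with $k$ leaves, $\Delta_2=(5+30k-k^2)/4$. Hence, if $N=2$ and $k\geq31$, then $\Rr(\hat P)<\Rr(\hat\Sigma)$ for all sufficiently large $K$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Number the vertices so that the earlier neighbours of each vertex form a complete subgraph. Each variable is then conditionally independent of the other earlier variables, given its earlier neighbours \cite{Lauritzen,AHSE}.

Let $y_i$ be column $i$ of $\Sigma^{1/2}$. Let $U_i$ be the span of the $y_j$ for the earlier neighbours $j$ of $i$, and let $R_i$ be the orthogonal projector onto $U_i$. Let $q_i$ be the normalization of $y_i-R_iy_i$, and put $Q_i=q_iq_i^H$. The $y_i$ have Gram matrix $\Sigma$, so conditional independence says that $q_i\perp y_j$ for all $j<i$. Thus the $q_i$ are orthonormal, and $U_i\subseteq{\rm span}(q_1,\ldots,q_{i-1})$.

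The space $\cL$ contains every Hermitian matrix with range in $U_i+\mathbb Cq_i$. In particular it contains $Q_i$ and $R_i$. Consider the matrices
\begin{equation}\label{eq:basis}
Q_i,\qquad\frac{q_iw^H+wq_i^H}{\sqrt2},\qquad\frac{\sqrt{-1}\,(q_iw^H-wq_i^H)}{\sqrt2},
\end{equation}
where $w$ runs through an orthonormal basis of $U_i$ and $i=1,\ldots,p$. They are orthonormal, and their number is $p$ plus twice the number of edges. So they form a basis of $\cL$. In this basis, for any matrix $Y$,
\[
\sum_aE_aYE_a=\sum_i\big[\tr\{(Q_i+R_i)Y\}\,Q_i+\tr(Q_iY)\,R_i\big].
\]
Taking $Y=I$ shows that $V\in\cL$. Taking $Y=E_b$ and using Parseval's identity gives $\omega=\sum_i\tr(Q_i^2+2Q_iR_i)=p$. Hence \eqref{eq:Delta} becomes
\begin{equation}\label{eq:dec}
\Delta_N=\frac{N-3}4\|V\|^2+\frac58\|T\|^2-p .
\end{equation}
The entry of $T$ at $(Q_i,Q_i,Q_i)$ is 2, so $\|T\|^2\geq4p$. This proves (i).

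For the star, number the centre first. Then $R_i=Q_1$ for each leaf, so $V=(k+1)Q_1+2\sum_{i>1}Q_i$ and $\|V\|^2=k^2+6k+1$. Each edge $\{1,i\}$ contributes two off-diagonal matrices $E$ to \eqref{eq:basis}. The only further nonzero entries of $T$ are at the permutations of $(Q_1,E,E)$ and $(Q_i,E,E)$, and they equal 1. Thus $\|T\|^2=4(k+1)+12k$. Putting $N=2$ and $p=k+1$ in \eqref{eq:dec} proves (ii).
\end{IEEEproof}

\subsection{Scalar Case}
For $p=1$, \eqref{eq:dec} gives $\Delta_N=(N+3)/4$. This agrees with the expansion of the exact scalar risks in \cite{ZW2}, whose difference is
\[
\frac{N-1}{2N^2K^2}+\frac{N^2-1}{4N^2K^2}+O(K^{-3}).
\]

\section{Conclusions}
Among zero-mean undirected Gaussian graphical models with the Fisher metric, block graphs are exactly those for which the logarithmic map and the sample Fr\'echet mean are always unique, and exactly those for which the intrinsic Rao--Blackwell inequality always holds. On these graphs a function of the sample mean beats the Fr\'echet mean for all $N\geq2$ and $K\geq p$. For complex data, decomposable graphs and large $K$, the fitted sample mean itself wins when $N\geq3$, and this bound on $N$ cannot be lowered. We have not determined the sign of $\Delta_N$ for general nondecomposable graphs, nor the ordering of $\hat\Sigma$ and $\hat P$ when both $N$ and $K$ are small.

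\end{document}
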